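# Infinite-server systems with Poisson input that share a regeneration period, and their rates of convergence to the limit regime.

Claude

*Autonomous unpublished manuscript*

### Abstract.

We describe all $M/G/\infty$ systems (positive service times with finite mean) whose regeneration period has a given law. Their arrival rates fill a compact interval, and each rate carries one explicit service law. For continuous service laws with a mild lower bound on the density, the regeneration law determines the system exactly when the busy and idle periods have the same exponential decay rate. For $M/M/\infty$ this happens at a single load, $\rho\approx0.602$. We also find how the rate of convergence to stationarity varies along the interval. For light tails the regeneration law need not determine this rate. For subexponential tails it determines the rate up to a constant factor.

## 1. Introduction.

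By a *system* $(\lambda,B)$ we mean an initially empty $M/G\!/\infty$ queue with arrival rate $\lambda>0$ and service distribution function $B$. Throughout, $B$ is right-continuous, $B(0)=0$, $\overline B=1-B$ and $b=\int_0^\infty\overline B(x)dx<\infty$. Atoms are allowed, and $B'$ denotes the density of the absolutely continuous part of $B$.

The number of customers $Q(t)$ regenerates whenever an arrival finds the system empty. The regeneration period is the sum of a busy period, with distribution function $G$, and an independent exponential idle period of rate $\lambda$. Let $F$ be its distribution function and $\mu$ its mean.

Write $\pi_k(x)=x^ke^{-x}/k!$. It is classical (see [2]) that

$$P(Q(t)=k)=\pi_k(\rho(t)),\qquad \rho(t)=\lambda\int_0^t\overline B(x)dx\to\rho=\lambda b .$$

Put

$$\varphi(t)=\sup_k|\pi_k(\rho(t))-\pi_k(\rho)|.$$

Golovastova [1] estimates $\varphi$ in two ways: from this formula, and from general theorems on regenerative processes, which use only $F$. For regularly varying tails of index greater than 2, the two estimates have the same order. For light tails the second gives only an unspecified exponent. This suggests a question. **Does $F$ determine the system, or at least its rate of convergence?**

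Let $\Lambda$ be the set of arrival rates of all systems with the same $F$ as $(\lambda,B)$. We prove that $\Lambda$ is a compact interval which parametrizes these systems (Theorem 1). We then locate $\lambda$ in $\Lambda$ (Theorem 2). This gives exact uniqueness criteria for the usual densities and for all discrete service laws (Corollary 1). Finally we compare the rates of convergence along $\Lambda$ (Theorems 3 and 4). In particular, when the busy period has a larger decay exponent than the idle period, every exponent computed from $F$ alone is strictly worse than the true one (Corollary 2).

The regeneration epochs are the registrations of a type II counter, for which the direct problem of finding $F$ is well studied [2, 4, 5]. The tail of $G$ was studied by Daley [6]. Bingham and Pitts [7] and Hall and Park [8] recover $B$ from busy periods, with $\lambda$ available separately, for instance from the idle periods. Here only the sum of the two periods is given.

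The closest earlier fact concerns a constant service time $d$. Then $F$ depends on $\lambda$ only through $\lambda e^{-\lambda d}$, so two rates can give the same law (see the formulas in [9]). These two rates turn out to be the endpoints of $\Lambda$. Ferreira [10] gives special service laws for which $F$ is a combination of two exponentials. A note of Afanas'eva and Mikhailova on recovering queues from their output is cited in [5]; we have not been able to consult it.

## 2. Results used. Regeneration period and busy period.

Put

$$z(t)=\lambda\overline B(t),\qquad p(t)=e^{-\rho(t)},\qquad R(t)=\int_t^\infty z(x)dx .$$

The tail of $B$ is *light* if $\int e^{sx}dB(x)<\infty$ for some $s>0$, and *heavy* otherwise. The letter $C$ denotes positive constants independent of $t$. We write $f\asymp g$ if $g/C\le f\le Cg$ for large $t$.

**Property 1** (Takács). *We have $\mu=e^\rho/\lambda$ and, with $\hat F(s)=\int e^{-sx}dF(x)$,*

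$$\int_0^\infty e^{-st}p(t)dt=\frac1{(s+\lambda)(1-\hat F(s))},\qquad s>0. \tag{1}$$

This says that the regeneration epochs have intensity $\lambda p(t)$. For details see [2].

**Property 2** (Stadje). *$\overline G=\lambda^{-1}\sum_{n\ge1}(zp)^{*n}$ almost everywhere.*

For details see [3]. Define

$$K(s)=\int_0^\infty e^{sx}z(x)p(x)dx,\qquad s_1=\sup\{s\ge0:K(s)<1\}.$$

By Property 2, $\int_0^\infty e^{st}\overline G(t)dt=\lambda^{-1}\sum_{n\ge1} K(s)^n$. So $s_1$ is the decay exponent of the busy period, as in [1, §4.1].

The function $K$ is left-continuous and strictly increasing where finite, with $K(0)=1-e^{-\rho}$ and $K(\infty)=\infty$. Hence $s_1<\infty$ and

$$K(s)<1\ \ (s<s_1),\qquad K(s_1)\le1,\qquad K(s)>1\ \ (s>s_1). \tag{2}$$

**Property 3.** *Let $M(\rho)=\max_{k\ge0}|\pi_k(\rho)-\pi_{k-1}(\rho)|>0$, where $\pi_{-1}=0$. Then*

$$|\varphi(t)-M(\rho)R(t)|\le R(t)^2 .$$

This is Taylor's formula, since $\pi_k'=\pi_{k-1}-\pi_k$ and $|\pi_k''|\le2$.

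## 3. Systems with a common regeneration period. General formula.

Fix a system $(\lambda,B)$, which we call the *base*. Put $h=\lambda Bp$; this is the renewal density of $F$ (see [11]). For every $\nu>0$ define

$$q_\nu(t)=1+\int_0^te^{\nu x}h(x)dx,\qquad p_\nu(t)=e^{-\nu t}q_\nu(t),$$

$$B_\nu(t)=\frac{h(t)}{\nu p_\nu(t)},\qquad z_\nu(t)=\nu(1-B_\nu(t)). \tag{3}$$

Then $p_\nu(0)=1$ and $p_\nu'+\nu p_\nu=h$ a.e., so $p_\nu(t)=\exp(-\int_0^tz_\nu)$. Also $p'+\lambda p=h$ a.e., so $p_\lambda=p$ and $B_\lambda=B$.

Since $h(t)\to1/\mu$, we have $p_\nu(t)\to1/(\nu\mu)$. In particular, each $p_\nu$ lies between two positive constants.

**Lemma 1.** *We have $\nu\in\Lambda$ if and only if $B_\nu$ is nondecreasing. In that case $(\nu,B_\nu)$ is the only system with rate $\nu$ and regeneration law $F$, and its load is $\ln(\nu\mu)$.*

*Proof.* The differential equation shows that $(s+\nu)\int_0^\infty e^{-st}p_\nu(t)dt$ does not depend on $\nu$. By (1), a system with rate $\nu$ therefore has regeneration law $F$ exactly when its probability of being empty is $p_\nu(t)$. Taking the right logarithmic derivative, this means that its service law is $B_\nu$.

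The function $B_\nu$ is right-continuous, with $B_\nu(0)=0$, $B_\nu(\infty)=1$ and $\int_0^\infty z_\nu=\ln(\nu\mu)$. So it is an admissible service law as soon as it is nondecreasing. ∎

Thus $h$ and the functions in (3) depend only on $F$, and **any member of the family may serve as the base**.

Monotonicity of $B_\nu$ means log-convexity of $p_\nu$, a condition familiar from infinitely divisible regenerative phenomena [12]. To decide when it holds, we introduce

$$I_\nu(t)=\int_0^te^{\nu x}p(x)dx,$$

$$L_\nu(t)=\lambda\int_0^t\big(B(t)-B(x)\big)e^{\nu x}p(x)dx=\lambda\int_{(0,t]}I_\nu(u)dB(u).$$

As a function of $t$, $L_\nu$ is right-continuous and nondecreasing, from $L_\nu(0)=0$ to $L_\nu(\infty)=K(\nu)$. As functions of $\nu$, both $L_\nu(t)$ and $L_\nu(t-)$ are continuous, and each is either identically zero or strictly increasing.

**Lemma 2.** *For all $\nu>0$ and $t\ge0$,*

$$z_\nu(t)-z(t)=(\nu-\lambda)\frac{1-L_\nu(t)}{q_\nu(t)}, \tag{4}$$

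$$L_\nu(t)=1-q_\nu(t)+h(t)\int_0^t\exp\Big(\nu x+\int_x^tz\Big)dx, \tag{5}$$

$$\nu B_\nu(t)=\lambda B(t)\exp\int_0^t(z_\nu-z). \tag{6}$$

*Moreover, $\nu\in\Lambda$ if and only if, for almost all $t$,*

$$B'(t)\ \ge\ B(t)\big(z(t)-z_\nu(t)\big)=(\nu-\lambda)B(t)\frac{L_\nu(t)-1}{q_\nu(t)}. \tag{7}$$

*Proof.* By definition $L_\nu=\lambda BI_\nu-(q_\nu-1)$. Since $\lambda B=h/p$, this is (5).

Differentiating $e^{\nu t}p(t)$ gives $e^{\nu t}p=q_\nu+(\nu-\lambda)I_\nu$. Hence

$$q_\nu(z_\nu-z)=(\nu-\lambda)q_\nu+\lambda B\,(q_\nu-e^{\nu t}p)=(\nu-\lambda)(q_\nu-\lambda BI_\nu),$$

which is (4). Formula (6) restates $\nu B_\nu p_\nu=\lambda Bp$.

By (6), the measure $dB_\nu$ is a positive function times $dB+B(z_\nu-z)dt$. The singular part of the latter measure is nonnegative. Its absolutely continuous part is nonnegative exactly when (7) holds. ∎

**Theorem 1.** *For every system, $\Lambda$ is a compact interval $[\lambda_-,\lambda_+]\subset(0,\infty)$, possibly a point. The systems with regeneration law $F$ are exactly $(\nu,B_\nu)$, $\nu\in\Lambda$. Every compact interval in $(0,\infty)$ occurs.*

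*Proof.* Let $\alpha<\nu<\beta$ with $\alpha,\beta\in\Lambda$. Write $L^\alpha$ and $L^\beta$ for the function $L_\nu$ computed with the bases $(\alpha,B_\alpha)$ and $(\beta,B_\beta)$. Let $t_\alpha,t_\beta\in(0,\infty]$ be the first times at which these functions are at least 1. By (4),

$$z_\nu(t)>z_\alpha(t)\iff t<t_\alpha,\qquad z_\nu(t)<z_\beta(t)\iff t<t_\beta .$$

We claim that $t_\beta\le t_\alpha$. Otherwise $z_\alpha<z_\nu<z_\beta$ on $[0,t_\alpha)$. In (5), only $z$ depends on the base. It follows that $L^\beta(t_\alpha)\ge L^\alpha(t_\alpha)\ge1$, contradicting $t_\alpha<t_\beta$.

Therefore $z_\nu\ge z_\alpha$ on $[0,t_\beta)$ and $z_\nu\ge z_\beta$ on $[t_\beta,\infty)$. Formula (6) with base $\alpha$ shows that $B_\nu$ is nondecreasing on $[0,t_\beta]$. With base $\beta$ it shows that $B_\nu$ is nondecreasing on $[t_\beta,\infty)$. So $\nu\in\Lambda$, and $\Lambda$ is an interval.

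The set $\Lambda$ is closed in $(0,\infty)$, because $B_\nu(t)$ is continuous in $\nu$. Loads are positive, so $\nu>1/\mu$ on $\Lambda$.

For an upper bound, note that $h(0+)=0<h(\infty)$. So $h$ has continuity points $0<t<t'$ with $h(t)<h(t')$. At these points $\nu p_\nu\to h$ as $\nu\to\infty$. Thus $p_\nu(t)<p_\nu(t')$ for large $\nu$, whereas $p_\nu$ is nonincreasing for $\nu\in\Lambda$.

The last assertion follows from the example below. ∎

**Example.** Let the service time equal $d$. Then $h=\mu^{-1}\mathbf 1_{[d,\infty)}$, and (3) gives

$$B_\nu(t)=\frac{\mathbf 1\{t\ge d\}}{1+(\nu\mu-e^{\nu d})e^{-\nu t}},\qquad \Lambda=\{\nu:\ \nu e^{-\nu d}\ge\lambda e^{-\lambda d}\}.$$

To obtain $\Lambda=[\alpha,\beta]$, take $\lambda=\alpha$ and $d=\ln(\beta/\alpha)/(\beta-\alpha)$, or $d=1/\alpha$ if $\alpha=\beta$.

At the endpoints the service time is constant, and $\varphi(t)=0$ for $t\ge d$. At an interior point $\nu$, the distance to the limit is of exact order $e^{-\nu t}$. All these systems have the same regeneration law.

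We shall also need to estimate the right side of (4). Put

$$D_\nu(t)=\int_{(0,t]}e^{-\nu(t-u)}dB(u).$$

If $S$ has law $B$ and $E_\nu$ is an independent exponential variable of rate $\nu$, then $S+E_\nu$ has density $\nu D_\nu$ and tail $\overline B+D_\nu$.

**Lemma 3.** *For all $t$,*

$$\frac{L_\nu(t)}{q_\nu(t)}\le\frac{\lambda D_\nu(t)}{\nu\inf p_\nu}.$$

*If $L_\nu(\tau)>1$, then also $D_\nu(t)\le C(L_\nu(t)-1)/q_\nu(t)$ for $t\ge\tau$.*

*Proof.* We have $e^{-\rho}(e^{\nu u}-1)\le\nu I_\nu(u)\le e^{\nu u}$. Integration against $dB$ gives

$$\frac\nu\lambda L_\nu(t)\le e^{\nu t}D_\nu(t)\le1+\nu\mu L_\nu(t).$$

For $t\ge\tau$ the right side is at most $C(L_\nu(t)-1)$. Now divide by $q_\nu=e^{\nu t}p_\nu$. ∎

## 4. Uniqueness by means of the busy period exponent.

Consider the following conditions on the base.

* **(D)** There are $\tau,\eta>0$ such that $L_\lambda(\tau)>1$ and $B'\ge\eta B$ a.e. on $(0,\tau)$.
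* **(U$_s$)** There are $\tau,\eta>0$ such that $L_\lambda(\tau-)<1$ and $B'\ge\eta D_s$ a.e. on $(\tau,\infty)$.

**Theorem 2.**

*(a) If $\lambda\le s_1$, then $\Lambda=[\lambda,s_1]$. In particular, $F$ determines the system if $\lambda=s_1$.*

*(b) If $\lambda>s_1$, then $\lambda_-\ge s_1$, and $\lambda_-<\lambda$ if and only if (D) holds.*

*(c) Let $\lambda>s_1$. If (U$_\lambda$) holds, then $\lambda_+>\lambda$. Conversely, if $\lambda_+>\lambda$, then (U$_s$) holds for every $s>\lambda$, and $B'(t)\ge e^{-\lambda t}/C$ for almost all large $t$.*

*Proof.* We begin with three observations.

*Step 1. If $\nu\in\Lambda$ and $\nu<\lambda$, then $K(\nu)\ge1$, and hence $\nu\ge s_1$.*

Suppose $K(\nu)<1$. Since $z_\nu\ge0$ and $q_\nu\le e^{\nu t}$, formula (4) gives $z(t)\ge(\lambda-\nu)(1-K(\nu))e^{-\nu t}$. As $p\ge e^{-\rho}$, this forces $K(\nu)=\infty$, a contradiction.

*Step 2. If $\nu\in\Lambda$ and $\nu>\max(\lambda,s_1)$, then $B'(t)\ge e^{-\lambda t}/C$ for almost all large $t$. Consequently $K(\lambda)=\infty$.*

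By (2), $L_\nu(\tau)>1$ for some $\tau$. Then $B(\tau)>0$ and $z(\tau)>z_\nu(\tau)$. Apply (4) with $(\nu,B_\nu)$ as the base and $\lambda$ as the free parameter. It shows that $q_\lambda(z-z_\nu)$ is nondecreasing. Since $q_\lambda\le e^{\lambda t}$, we get $z-z_\nu\ge e^{-\lambda t}/C$ on $[\tau,\infty)$. Now use (7).

*Step 3. If $0<\alpha<\beta$ and $\beta>s_1$, there is $\tau>0$ with $L_\alpha(\tau-)<1<L_\beta(\tau)$.*

Choose $s$ with $\max(\alpha,s_1)<s<\beta$, and let $\tau$ be the first time at which $L_s\ge1$. It is finite by (2), and $L_s(\tau-)\le1\le L_s(\tau)$. The monotonicity in the parameter gives both strict inequalities.

(a) Step 1 excludes $\nu<\lambda$. Step 2 excludes $\nu>s_1$, because $K(\lambda)\le1$. For $\lambda\le\nu\le s_1$ we have $L_\nu\le K(\nu)\le1$, so (7) holds.

(b) The bound $\lambda_-\ge s_1$ follows from Step 1.

Assume (D). Take $\nu<\lambda$ so close to $\lambda$ that $L_\nu(\tau)\ge1$ and $\lambda-\nu\le\eta$. On $[\tau,\infty)$ the right side of (7) is nonpositive. On $(0,\tau)$ it is at most $\eta B$, since $q_\nu\ge1$. So $\nu\in\Lambda$.

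Conversely, let $\nu\in\Lambda$ with $\nu<\lambda$. Step 3 gives $\tau$ with $L_\nu(\tau-)<1<L_\lambda(\tau)$. Then (7) yields (D) with $\eta=(\lambda-\nu)(1-L_\nu(\tau-))/q_\nu(\tau)$.

(c) Assume (U$_\lambda$). Take $\nu\in(\lambda,2\lambda)$ so close to $\lambda$ that $L_\nu(\tau-)<1$. Then (7) holds on $(0,\tau)$.

By definition, $p_\nu$ and $D_\nu$ are nonincreasing in $\nu$. So Lemma 3 bounds the right side of (7) by $(\nu-\lambda)D_\lambda/\inf p_{2\lambda}$. This is at most $\eta D_\lambda$ when $\nu-\lambda$ is small, and then $\nu\in\Lambda$.

Conversely, let $\lambda_+>\lambda$ and $s>\lambda$. By Theorem 1, $\nu=\min(s,\lambda_+)$ lies in $\Lambda$. Step 3 gives $\tau$ with $L_\lambda(\tau-)<1<L_\nu(\tau)$; in particular $B(\tau)>0$. By (7) and Lemma 3, $B'\ge D_\nu/C\ge D_s/C$ a.e. on $(\tau,\infty)$. The last assertion is Step 2. ∎

Part (c) is not an equivalence. In the borderline cases that it leaves open, one must use the exact test (7). These cases do not affect the following result.

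For a fixed service law $B$, put

$$\varkappa(\lambda)=\lambda\int_0^\infty\overline B(x)\exp\Big(\lambda\int_0^xB(y)dy\Big)dx,\qquad \lambda_c=\sup\{\lambda\ge0:\varkappa(\lambda)\le1\}.$$

Since $\max(0,x-b)\le\int_0^xB\le x$, we have $0<\lambda_c\le1/b$ for a light tail, and $\lambda_c=0$ for a heavy tail.

**Corollary 1.**

*(i) Let $B$ be continuous. Suppose that for each $t$ with $B(t)<1$ there is $\eta>0$ such that $B'\ge\eta B$ a.e. on $(0,t)$. Then*

$$F\text{ determines }(\lambda,B)\iff\lambda=s_1\iff\lambda=\lambda_c .$$

*So uniqueness holds for exactly one arrival rate if the tail is light, and for none if it is heavy.*

*(ii) Let $B$ have no absolutely continuous part, and let $d=\inf\{t:B(t)>0\}$. Then $F$ determines $(\lambda,B)$ if and only if $\lambda\ge\lambda_c$ and $\lambda\, d\,B(d)\le1$.*

*Proof.* For the system $(\lambda,B)$ we have $K(\lambda)=\varkappa(\lambda)$. The function $\varkappa$ is left-continuous and strictly increasing where finite. By (2), $\lambda\le s_1$ is therefore equivalent to $\lambda\le\lambda_c$.

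By dominated convergence, each of the strict inequalities $\lambda<s_1$ and $\lambda<\lambda_c$ holds exactly when $\varkappa(\lambda)<1$ and $\int e^{sx}\overline B(x)dx<\infty$ for some $s>\lambda$. So $s_1-\lambda$ and $\lambda_c-\lambda$ have the same sign. Theorem 2(a) now gives non-uniqueness for $\lambda<\lambda_c$ and uniqueness for $\lambda=\lambda_c$.

(i) Let $\lambda>\lambda_c$. The function $L_\lambda$ is continuous, is constant on $\{B=1\}$, and tends to $K(\lambda)>1$. Hence $L_\lambda(\tau)>1$ for some $\tau$ with $B(\tau)<1$. So (D) holds and $\lambda_-<\lambda$.

(ii) We have $L_\lambda(d)=\lambda\,d\,B(d)$, which is at most 1 when $\lambda=\lambda_c$. Let $\lambda>\lambda_c$. Since $B'=0$, Theorem 2(c) gives $\lambda_+=\lambda$. Condition (D) forces $\tau\le d$, so it holds exactly when $L_\lambda(d)>1$. Apply Theorem 2(b). ∎

Part (i) covers the uniform, gamma, Weibull and lognormal laws, and the Pareto laws with finite mean. For exponential service, the unique load at which $F$ determines the system solves

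$$\rho\int_0^1u^{-\rho}e^{-\rho(1-u)}du=1,\qquad\text{so that }\rho\approx0.602 .$$

## 5. Rate of convergence along the family.

For $\nu\in\Lambda$, let $\varphi_\nu$ and $R_\nu$ be the functions $\varphi$ and $R$ of the system $(\nu,B_\nu)$. Define its convergence exponent by

$$\gamma_\nu=\sup\{s\ge0:\varphi_\nu(t)=O(e^{-st})\}\in[0,\infty].$$

By Property 3 and the monotonicity of $z_\nu$, one may replace $\varphi_\nu$ by $z_\nu$ in this definition. The next theorem needs no assumption on the tail.

**Theorem 3.** *Suppose $\lambda_-<\lambda_+$, and take the system with rate $\lambda=\lambda_+$ as the base. Let $S$ be its service time. For $\lambda_-<\nu<\lambda_+$,*

$$\varphi_\nu(t)\asymp\int_t^\infty P(S+E_\nu>x)dx,\qquad \gamma_\nu=\min(\nu,\gamma_{\lambda_+}). \tag{8}$$

*At $\nu=\lambda_-$ there are two possibilities: either $K(\lambda_-)>1$ and (8) holds, or $K(\lambda_-)=1$ and $\gamma_{\lambda_-}=\gamma_{\lambda_+}$.*

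*Proof.* Step 1 of the proof of Theorem 2 gives $K(\lambda_-)\ge1$. So $K(\nu)>1$ for $\nu>\lambda_-$.

Let $\nu\in[\lambda_-,\lambda)$ with $K(\nu)>1$. By (4) and Lemma 3,

$$z_\nu=\lambda\overline B+(\lambda-\nu)\frac{L_\nu-1}{q_\nu}\asymp\overline B+D_\nu=P(S+E_\nu>t).$$

Integration and Property 3 give (8).

Now let $\alpha=\lambda_-$ and $K(\alpha)=1$. By (4), $z_\alpha\le z$, so $\gamma_\alpha\ge\gamma_\lambda$.

For the reverse inequality, mark with a tilde the quantities computed with the base $(\alpha,B_\alpha)$. Then

$$0\le z-z_\alpha=(\lambda-\alpha)\frac{1-\tilde L_\lambda}{q_\lambda}\le Ce^{-\lambda t}(1-\tilde L_\lambda). \tag{9}$$

Thus $\gamma_\lambda\ge\min(\gamma_\alpha,\lambda)$, which settles the case $\gamma_\alpha\le\lambda$.

Suppose $\gamma_\alpha>\lambda$. By (9), $\tilde K(\lambda)\le1$, so $\alpha<\lambda\le\tilde s_1$. Theorem 2(a) gives $\tilde s_1=\lambda_+=\lambda$. The function $\tilde K$ is finite and continuous near $\lambda$, so $\tilde K(\lambda)=1$ by (2). For $\lambda<s<\gamma_\alpha$ we obtain

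$$1-\tilde L_\lambda(t)=\alpha\int_{(t,\infty)}\tilde I_\lambda\,dB_\alpha\le\int_{(t,\infty)}e^{\lambda u}dB_\alpha(u)=O(e^{-(s-\lambda)t}).$$

By (9), $z=O(e^{-st})$. Hence $\gamma_\lambda\ge\gamma_\alpha$. ∎

### 5.1 Light tails.

The base is again an arbitrary member of the family.

**Corollary 2.**

*(i) If $\lambda_-<\lambda_+$, then $\inf_{\nu\in\Lambda}\gamma_\nu=\min(\lambda_-,\gamma_{\lambda_+})$. In this case $F$ determines the convergence exponent if and only if $\gamma_{\lambda_+}\le\lambda_-$.*

*(ii) If $\lambda<s_1$, then $\varphi(t)=O(e^{-s_1t})$, whereas for every $\nu\in(\lambda,s_1)$*

$$\varphi_\nu(t)\sim M(\ln(\nu\mu))\,\mu\,(\nu-\lambda)\big(1-K(\nu)\big)e^{-\nu t}.$$

*Proof.* Part (i) is immediate from Theorem 3.

For (ii), the inequality $K(s_1)\le1$ and the monotonicity of $z$ give $z=O(e^{-s_1t})$. By Theorem 2(a), $\nu\in\Lambda$. In (4) we have $L_\nu\to K(\nu)<1$ and $q_\nu\sim e^{\nu t}/(\nu\mu)$. Integrate and apply Property 3. ∎

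Part (ii) applies to every light-tailed $B$ and every $\lambda<\lambda_c$. For such a system, a general estimate $\varphi(t)\le Ce^{-\delta t}$ in which $\delta$ depends only on $F$ must have $\delta\le\lambda$. The true exponent is at least $s_1>\lambda$. No refinement of a regenerative argument that uses only $F$ can remove this loss.

### 5.2 Heavy tails.

**Theorem 4.** *Suppose that $\overline B>0$ everywhere and $\overline B(t)=o\big(\int_t^\infty\overline B\big)$. Then for every $\nu\in\Lambda$,*

$$\varphi_\nu(t)\sim M(\ln(\nu\mu))\,\lambda\int_t^\infty\overline B(x)dx .$$

The hypothesis holds whenever $\overline B(t+x)/\overline B(t)\to1$ for each $x$. In particular it holds for all subexponential laws with finite mean, including the regularly varying ones.

*Proof.* By (4) and Lemma 3, $|z_\nu-z|\le C(e^{-\nu t}+D_\nu)$. Integrating,

$$|R_\nu(t)-R(t)|\le C\,P(S+E_\nu>t)=C\Big(e^{-\nu t}+\frac\nu\lambda\int_0^te^{-\nu x}z(t-x)dx\Big).$$

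The function $\varepsilon=z/R$ is bounded and tends to zero. Hence, uniformly in $0\le x\le t$,

$$R(t-x)=R(t)\exp\int_{t-x}^t\varepsilon\le CR(t)e^{\nu x/2}.$$

Taking $x=t$ gives $e^{-\nu t}=o(R(t))$. Also, by dominated convergence,

$$\int_0^te^{-\nu x}z(t-x)dx\le CR(t)\int_0^te^{-\nu x/2}\varepsilon(t-x)dx=o(R(t)).$$

So $R_\nu\sim R$, and Property 3 completes the proof. ∎

Under this hypothesis $F$ fixes the order of convergence, in agreement with the comparison made in [1]. It fixes the leading constant only if $\Lambda$ is a point. Indeed, if $M$ were constant on a nondegenerate interval, one of the analytic functions $\pi_k-\pi_{k-1}$ would equal a nonzero constant on an uncountable set, and hence everywhere. But each of them tends to zero at infinity.
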